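# An $L_1$ Representer Theorem for All Solutions of Multiple-Kernel Regression: Finiteness and Generic Uniqueness for Nonresonant Bessel Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The representer theorem of Aziznejad and Unser for multiple-kernel regression with generalized total-variation (gTV) regularization describes the extreme points of the solution set. Each is a sum of at most $M$ kernels, where $M$ is the number of samples. We describe the whole solution set, in any dimension, when the kernels are Bessel potentials (Matérn kernels) whose orders are not half-integers. For every data set, all solutions are finite kernel expansions over one finite set of centers.

Suppose also that the kernels are pairwise nonproportional, that no two distinct orders have an integer sum or difference, and that at most $M$ kernels share the largest peak value. Then, for all sample locations outside a closed null set, the solution is unique and has at most $M$ kernels. The same null set serves all labels, all regularization parameters, and all strictly convex losses allowed in the original theorem. The proof combines a maximum principle with an Ax–Schanuel inequality for Bessel functions.

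**Keywords:** Multiple-kernel regression, representer theorem, uniqueness, Bessel potentials, functional transcendence.

## 1. Introduction

Kernel regression estimates a function $f:\mathbb R^d\to\mathbb R$ from labels $y_m$ observed at sites $x_m$, $m=1,\dots,M$. Aziznejad and Unser (2018) model $f$ as a sum of $N$ components, each with its own regularization operator $\mathrm L_n$, and solve

$$
\min_{f_1,\dots,f_N}\ \sum_{m=1}^M E\big(f(x_m),y_m\big)+\lambda\sum_{n=1}^N\|\mathrm L_n\{f_n\}\|_{\mathcal M},\qquad f=\sum_{n=1}^N f_n. \tag{1}
$$

Here $\|\cdot\|_{\mathcal M}$ is the total-variation norm of measures and $\lambda>0$. The loss $E(\cdot,y)$ is proper, coercive, lower-semicontinuous, and strictly convex.

### 1.1 What Representer Theorems Leave Open

Theorem 8 of Aziznejad and Unser (2018) says that the solution set of (1) is nonempty, convex, and weak\*-compact. Its extreme points are combinations of at most $M$ translates of the kernels $k_n=\mathrm L_n^{-1}\{\delta\}$. Boyer et al. (2019), Bredies and Carioni (2020), and Unser and Aziznejad (2022) obtain conclusions of this type for general convex regularizers.

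These theorems do not say that a given minimizer is sparse, or that the data determine the learned function. Both properties can fail for admissible kernels, even on an open set of sites (Section 5).

### 1.2 Toward a Description of All Solutions

Statements about all solutions are known for some special dictionaries. The LASSO with finitely many predictors in general position has a unique solution for all labels (Tibshirani, 2013). Debarre et al. (2022) characterize uniqueness for one-dimensional Fourier data. Del Grande et al. (2026) show that all total-variation minimizers for shallow ReLU networks are finitely supported.

The closest work concerns maximum likelihood for Gaussian location mixtures. Wang (2026a) used the theorem of Ax (1971) to prove that every maximizer is finitely supported; see also Améndola and Rodriguez (2026) and Okuno (2026). Wang (2026b) then proved uniqueness for almost every sample.

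In (1), the coefficients are signed, several kernels compete, and the kernels are not analytic at the origin. Moreover, we want one null set of sites that serves all labels. Since the kernels are fixed, the only free parameters are the $Md$ coordinates of the sites, and the optimal centers move with them.

We treat the Bessel potentials, one of the two main families of examples of Aziznejad and Unser (2018). Our contributions are the following.

- If no order is a half-integer, every solution of (1) is a finite kernel expansion, for every data set. The centers lie in the affine hull of the sites, and the solution set is a polytope.
- If the kernels also satisfy the nonresonance condition (A2) below and at most $M$ of them share the largest peak, then almost every configuration of sites gives a unique solution for all labels, all $\lambda$, and all $E$.
- Examples show that the null set and the condition on the peaks cannot be removed.

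We do not cover half-integer orders, such as the Matérn-3/2 kernel. The use of functional transcendence to exclude arcs of extrema follows Wang (2026a). The main new step is Proposition 5.

Section 2 fixes the notation and Section 3 studies dual certificates. The main theorem is in Section 4 and the examples are in Section 5. The two longer proofs are in the appendices.

## 2. Preliminaries and Notations

Let $\mathrm K_\nu$ be the modified Bessel function of the second kind. For $\nu>0$ and $t>0$, set

$$
\kappa_\nu(t)=t^\nu \mathrm K_\nu(t),\qquad \psi_\nu(t)=\kappa_\nu'(t)/t=-t^{\nu-1}\mathrm K_{\nu-1}(t).
$$

The function $\kappa_\nu$ is positive and decreasing, extends continuously to $0$, and behaves like a multiple of $t^{\nu-1/2}e^{-t}$ at infinity. The function $\psi_\nu$ is negative and strictly increasing. Bessel's equation reads

$$
\kappa_\nu''=\kappa_\nu+(2\nu-1)\psi_\nu. \tag{2}
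$$

Our kernels are

$$
k_n(x)=w_n\,\kappa_{\nu_n}(b_n|x|),\qquad w_n,b_n,\nu_n>0,\quad n=1,\dots,N, \tag{3}
$$

and we call $\nu_n$ the *order* of $k_n$. The operator $\mathrm L_n$ is a positive multiple of $(\mathrm I-b_n^{-2}\Delta)^{s_n/2}$ with $s_n=d+2\nu_n$. In particular, $k_n$ is strictly positive-definite. We use two conditions.

- **(A1)** No $\nu_n$ belongs to $\frac12+\mathbb Z$.
- **(A2)** The pairs $(\nu_n,b_n)$ are distinct, and $\nu_n\pm\nu_{n'}\notin\mathbb Z$ whenever $\nu_n\ne\nu_{n'}$.

Both hold for almost every choice of orders. They also hold for any family with distinct scales and one common order outside $\frac12+\mathbb Z$.

Let $N_0$ be the number of indices at which the peak $k_n(0)$ is largest. For the standard potentials $\mathcal F^{-1}\{(1+|\omega|^2)^{-s_n/2}\}$ with distinct $s_n$, we have $N_0=1$.

The components in (1) are $f_n=k_n*\mu_n$, where $\mu_n=\mathrm L_n\{f_n\}$ is a finite signed measure. We write

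$$
\|\mu\|=\sum_n\|\mu_n\|_{\mathcal M},\qquad \Phi\mu=\Big(\sum_n(k_n*\mu_n)(x_m)\Big)_{m=1}^M .
$$

A *design* is a tuple $x=(x_1,\dots,x_M)$ of sites. An *atom* is a pair $(n,z)$ with $z\in\mathbb R^d$. Its *sample vector* is $(k_n(x_m-z))_{m=1}^M$.

We need three standard facts from real geometry.

1. A real-analytic subset of an open set is a countable union of analytic submanifolds (Bierstone and Milman, 1988).
2. The Pfaffian closure of the real field is o-minimal. Every solution on an interval of $h'=F(t,h)$, with $F$ definable and $C^1$, is definable in it (Speissegger, 1999). By (2), $\kappa_\nu'/\kappa_\nu$ solves a Riccati equation, so $\kappa_\nu$ and $\psi_\nu$ are definable.
3. In an o-minimal structure, countable definable sets are finite, the finite members of a definable family have bounded cardinality, and the closure of a definable null set is null (van den Dries, 1998).

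The last tool is a transcendence inequality. We write $\operatorname{trdeg}$ for the transcendence degree, over $\mathbb C$ unless another field is indicated.

**Theorem 1 (Ax–Schanuel inequality for Bessel functions)** *Let $t_1,\dots,t_T$ be positive, nonconstant, real-analytic germs in the variables $\xi_1,\dots,\xi_q$. Let $\nu_1,\dots,\nu_T>0$ lie outside $\frac12+\mathbb Z$. Assume that $t_\gamma\neq t_{\gamma'}$ whenever $\gamma\ne\gamma'$ and $\nu_\gamma\equiv\pm\nu_{\gamma'}\pmod{\mathbb Z}$. Then*

$$
\operatorname{trdeg}\,\mathbb C\big(\xi,\ t_\gamma,\ \kappa_{\nu_\gamma}(t_\gamma),\ \psi_{\nu_\gamma}(t_\gamma):\gamma=1,\dots,T\big)\ \ge\ q+2T .
$$

Binyamini et al. (2026) derive an Ax–Schanuel theorem for Bessel functions from the general theory of Blázquez-Sanz et al. (2021), and we claim no novelty for Theorem 1. Appendix A proves the exact form that we use.

## 3. Dual Certificates for Bessel Potentials

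For $p\in\mathbb R^M$, define $\eta_n(z)=\sum_m p_mk_n(x_m-z)$. We call $p$ *feasible* if $|\eta_n|\le1$ for all $n$. An atom $(n,z)$ is then *active* if $|\eta_n(z)|=1$. A tuple $\mu$ is *certified* by $p$ if the positive and negative parts of each $\mu_n$ are concentrated on $\{\eta_n=1\}$ and $\{\eta_n=-1\}$, respectively.

The first lemma is the usual duality statement (see, for example, Duval and Peyré, 2015).

**Lemma 2** *For every $u$ in the range of $\Phi$, there is a feasible $p$ such that the minimizers of $\|\mu\|$ subject to $\Phi\mu=u$ are exactly the tuples that satisfy $\Phi\mu=u$ and are certified by $p$.*

**Proof** The function $\|u\|_*=\inf\{\|\mu\|:\Phi\mu=u\}$ is a norm on the range of $\Phi$. Choose $p$ with $\langle p,u\rangle=\|u\|_*$ and $|\langle p,\cdot\rangle|\le\|\cdot\|_*$ on that range. Testing on sample vectors shows that $p$ is feasible. If $\Phi\mu=u$, then

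$$
\|u\|_*=\sum_n\int\eta_n\,d\mu_n\le\|\mu\|,
$$

with equality exactly when $\mu$ is certified. ∎

A maximum principle now expresses each active center as an affine combination of the sites. In the next two results, sums run over the indices $m$ with $p_m\neq0$.

**Lemma 3** *Let $p$ be feasible and let $(n,z)$ be active, with $z\notin\{x_m:p_m\ne0\}$. Put $\psi_m=\psi_{\nu_n}(b_n|x_m-z|)$. Then*

$$
\Lambda:=\sum_m p_m\psi_m\ne0,\qquad z=\frac1\Lambda\sum_m p_m\psi_m\,x_m . \tag{4}
$$

**Proof** The function $\eta_n$ is smooth near $z$. By (2),

$$
\nabla\eta_n(z)=w_nb_n^2\sum_mp_m\psi_m\,(z-x_m),\qquad
\Delta\eta_n(z)=b_n^2\eta_n(z)+(d+2\nu_n-2)\,w_nb_n^2\,\Lambda .
$$

Since $|\eta_n|$ is maximal at $z$, we have $\nabla\eta_n(z)=0$ and $\eta_n(z)\Delta\eta_n(z)\le0$. If $\Lambda$ were zero, the latter product would equal $b_n^2>0$. Hence $\Lambda\ne0$, and the gradient equation gives (4). ∎

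**Proposition 4** *Assume (A1). For every design and every feasible $p$, the active centers of $k_n$ lie in the affine hull of the sites. Their number is bounded by a constant that depends only on $d$, $M$, and $\nu_n$.*

**Proof** The first claim follows from Lemma 3. Let $S$ be the set of points $z\notin\{x_m:p_m\neq0\}$ that satisfy (4). It is a real-analytic subset of an open set.

If $S$ is uncountable, it contains an analytic arc parametrized by one coordinate $\xi$ of $z$. Let $t_1,\dots,t_T$ be the distinct nonconstant functions among the $b_n|x_m-z(\xi)|$. By (4), the coordinates of $z$ belong to the field generated by the $\psi_{\nu_n}(t_\gamma)$. So do $\xi$ and the $t_\gamma^2$. The field in Theorem 1 thus has transcendence degree at most $2T$, whereas the theorem gives at least $2T+1$.

Therefore $S$ is countable. The sets $S$ form a definable family with parameters $(x,p,b_n)$, so they are finite and of uniformly bounded size. Every other active center is a site. ∎

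**Proposition 5** *Assume (A1), (A2), and $M\ge N_0$. There is a closed null set $\mathcal N\subset(\mathbb R^d)^M$ such that, for every design outside $\mathcal N$ and every feasible $p$, the sample vectors of the active atoms are linearly independent.*

Appendix B contains the proof.

## 4. Multiple-Kernel Regression

### 4.1 The Constrained Form

**Theorem 6 (Minimum-gTV interpolation)** *Let the kernels (3) satisfy (A1), and let $u$ be in the range of $\Phi$. Consider the problem of minimizing $\|\mu\|$ subject to $\Phi\mu=u$.*

1. *All minimizers are supported on one finite set of atoms, whose centers satisfy the conclusions of Proposition 4. The minimizers form a nonempty polytope.*
2. *If (A2) holds, $M\geq N_0$, and $x\notin\mathcal N$, then the minimizer is unique and has at most $M$ atoms.*

**Proof** A minimizer exists because $\Phi$ is weak\*-continuous and norm balls are weak\*-compact. Take $p$ from Lemma 2. By Proposition 4, it has finitely many active atoms. The minimizers are the coefficient vectors on these atoms that satisfy $\Phi\mu=u$ and one sign constraint per atom. They form a bounded polyhedron.

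In the second case, the active sample vectors are linearly independent in $\mathbb R^M$. There are thus at most $M$ of them, and $u$ determines their coefficients. ∎

### 4.2 The Unconstrained Form

We can now state the main result.

**Theorem 7 (All solutions of multiple-kernel regression)** *Consider Problem (1) with kernels (3) that satisfy (A1).*

1. *For every data set, every $\lambda>0$, and every loss $E$ as in Section 1, there are finite subsets $Z_1,\dots,Z_N$ of the affine hull of the sites such that every solution has the form*
$$
f_n=\sum_{z\in Z_n}a_{n,z}\,k_n(\cdot-z),\qquad \sum_{n=1}^N\|\mathrm L_n\{f_n\}\|_{\mathcal M}=\sum_{n=1}^N\sum_{z\in Z_n}|a_{n,z}| .
$$
*The size of $Z_n$ is bounded in terms of $d$, $M$, and $\nu_n$. The solution set is a nonempty polytope.*

2. *Assume also (A2) and $M\ge N_0$. There is a closed null set $\mathcal N\subset(\mathbb R^d)^M$, depending only on $M$ and the kernels, with the following property. If $x\notin\mathcal N$, then for all labels, all $\lambda>0$, and all such losses, Problem (1) has exactly one solution $(f_1,\dots,f_N)$. At most $M$ of its coefficients $a_{n,z}$ are nonzero.*

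**Proof** A solution exists by Theorem 8 of Aziznejad and Unser (2018). All solutions have the same fitted vector $u=\Phi\mu$, since otherwise the midpoint of two of them would have a smaller cost. The solutions are therefore exactly the minimizers of $\|\mu\|$ subject to $\Phi\mu=u$. Theorem 6 gives both claims. ∎

**Remark 8** For an arbitrary loss, convex or not, any minimizer of finite cost is a minimum-gTV interpolant of its own fitted values. Under (A1), it is thus a finite kernel expansion. Under the hypotheses of Theorem 6(2), it has at most $M$ terms.

## 5. Examples on the Role of the Hypotheses

We use the loss $E(u,y)=(u-y)^2$. If a feasible $p$ certifies $\mu$, then $\mu$ solves (1) for the labels $y=\Phi\mu+\lambda p/2$. Indeed, every $\mu'$ satisfies

$$
|\Phi\mu'-y|^2\ge|\Phi\mu-y|^2-\lambda\langle p,\Phi\mu'-\Phi\mu\rangle\ge|\Phi\mu-y|^2-\lambda\|\mu'\|+\lambda\|\mu\| .
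$$

**Admissibility of the kernel is not enough.** On $\mathbb R$, let $k(x)=1-|x|$ for $|x|\le\frac12$ and $k(x)=\frac12e^{1-2|x|}$ otherwise. Then $k''=-2\delta+g$, where $g\ge0$ and $\int g=2$. Hence

$$
\hat k(\omega)=\omega^{-2}\int g(x)(1-\cos\omega x)\,dx .
$$

This function is positive, smooth with bounded derivatives, and asymptotic to $2\omega^{-2}$. So $k$ is admissible by Proposition 9 of Aziznejad and Unser (2018).

Take two sites with $0<h=x_2-x_1\le\frac12$ and $p=(1,1)/(2-h)$. This $p$ is feasible and all of $[x_1,x_2]$ is active. The probability measures on this interval with mean $(x_1+x_2)/2$ all have the same samples, so they solve the same problem. They include the uniform measure. Both parts of Theorem 7 thus fail on an open set of designs.

**The null set cannot be removed.** Take $d=1$, two kernels of order $1$ with peaks $3$ and $2$, and the sites $\pm h$. Put

$$
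H_n(h)=\max_z\big(k_n(z-h)+k_n(z+h)\big).
$$

Then $H_1(0)>H_2(0)$, while $H_1(1)<H_2(1)$ if $b_1$ is large and $b_2$ is small. At some $h\in(0,1)$, the two maxima have a common value $H$.

The vector $p=(1,1)/H$ is feasible, and each kernel has active centers $\pm z_n$. For either kernel, the measure $(\delta_{z_n}+\delta_{-z_n})/2$ is certified and has samples $(H/2,H/2)$. This gives two solutions.

**The condition $M\ge N_0$ is necessary.** For any design, take $p=(1,0,\dots,0)/\max_nk_n(0)$. The $N_0$ kernels with the largest peak are active at $x_1$. If $M<N_0$, their sample vectors satisfy a nontrivial relation with coefficients $c_n$. For small $\varepsilon>0$, the weights $1\pm\varepsilon c_n$ give two certified tuples with the same samples.

## 6. Conclusion

For Bessel potentials whose orders are not half-integers, every solution of multiple-kernel regression is a finite kernel expansion. Under (A2) and $M\ge N_0$, the solution set reduces to one expansion with at most $M$ terms, for almost every design and all labels.

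We do not know whether (A1) or the arithmetic condition in (A2) is necessary, since they enter only through Theorem 1. The sub-Gaussian kernels of Aziznejad and Unser (2018) are also outside the present argument.

## Appendix A. Proof of Theorem 1

### A.1 A Normal Form

For $\nu\notin\frac12+\mathbb Z$, let $\theta\in[0,\frac12)$ be the number with $\theta\equiv\pm\nu\pmod{\mathbb Z}$. Consider the system

$$
Y'=A_\theta Y,\qquad A_\theta=\begin{pmatrix}0&1\\Q_\theta&0\end{pmatrix},\qquad Q_\theta(t)=1+\frac{\theta^2-1/4}{t^2}, \tag{5}
$$

with $\det Y=1$. The first row of $Y$ consists of $\sqrt t$ times solutions of the modified Bessel equation of order $\theta$. We use the following classical facts, where limits are taken with $\arg t$ bounded.

- **(B1)** As $t\to\infty$, $\|Y(t)\|\asymp e^{|\operatorname{Re}t|}$.
- **(B2)** As $t\to0$, $Y(t)=O(1/|t|)$. The norm of the first row is comparable to $|t|^{1/2-\theta}$ if $\theta>0$, and to $|t|^{1/2}|\log t|$ if $\theta=0$.
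- **(B3)** The entries of $Y$ generate a field of transcendence degree $3$ over $\mathbb C(t)$.

For (B1) and (B2), see Olver (1974). Fact (B3) is due to Siegel and says that the differential Galois group is $\mathrm{SL}_2$ (Kolchin, 1968).

**Lemma 9** *Let $t_1,t_2$ be nonconstant meromorphic functions on a compact connected Riemann surface, and let $\theta_1,\theta_2\in[0,\frac12)$. Suppose that a meromorphic matrix $Z$ of determinant $1$ satisfies*

$$
dZ=A_{\theta_2}(t_2)Z\,dt_2-ZA_{\theta_1}(t_1)\,dt_1 . \tag{6}
$$

*Then $t_2=\pm t_1$ and $\theta_1=\theta_2$.*

**Proof** If $Y_1$ is a local solution of (5) for $(\theta_1,t_1)$, then $Y_2=ZY_1$ is one for $(\theta_2,t_2)$.

Let $P$ be a pole of $t_1$. If $t_2$ were finite at $P$, then $Y_2$, and hence $Y_1=Z^{-1}Y_2$, would grow at most polynomially along rays to $P$. This contradicts (B1) on a ray where $t_1\to+\infty$. By symmetry, $t_1$ and $t_2$ have the same poles.

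Next, approach $P$ along a ray on which $t_1$ is purely imaginary. There $Y_1$ is bounded, so $Y_2$ grows at most polynomially. By (B1), $\operatorname{Re}t_2$ grows at most logarithmically. It is a Laurent series in the ray parameter, so it is bounded. Thus $Y_2$ and $Z=Y_2Y_1^{-1}$ are bounded on the ray, and $Z$ is holomorphic at $P$.

The entry $Z_{12}$ is a bilinear expression in the first rows of $Y_1$ and $Y_2$. By (B2), it is bounded wherever $t_1$ and $t_2$ are finite, and it vanishes at the zeros of $t_1$. It is therefore holomorphic everywhere and identically zero.

Put $\alpha=Z_{11}$, so that $Z_{22}=1/\alpha$. Equation (6) now gives

$$
dt_2=\alpha^2dt_1,\qquad \frac{d^2\alpha}{dt_2^2}=Q_{\theta_2}(t_2)\,\alpha-Q_{\theta_1}(t_1)\,\alpha^{-3}. \tag{7}
$$

At a pole of $t_1$, the function $\alpha$ is finite and nonzero, $|t_2|\asymp|t_1|$, and $d^2\alpha/dt_2^2=O(t_2^{-2})$. By (7), $t_1^2(\alpha^4-1)$ is bounded there.

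Elsewhere, we use that the first row of $Y_2$ is $\alpha$ times that of $Y_1$. Thus $\alpha$ is bounded where $t_1$ is finite and nonzero. At the zeros of $t_1$, (B2) gives $\alpha=o(|t_1|^{-1/2})$.

Consequently, $t_1^2(\alpha^4-1)$ is holomorphic everywhere and has a zero, so $\alpha^4=1$. By (7), $t_2\mp t_1$ is constant and $Q_{\theta_1}(t_1)=Q_{\theta_2}(t_2)$. Since $\theta_i^2\ne\frac14$, the constant is zero and $\theta_1=\theta_2$. ∎

### A.2 The Lie-Algebra Argument

This part follows the method of Ax (1971) and Blázquez-Sanz et al. (2021).

Let $\mathbb F$ be the field of meromorphic germs in $\xi$. For each $\gamma$, write (2) as a first-order system with rational coefficients. Let $W_\gamma$ be a fundamental matrix with first column $(\kappa_{\nu_\gamma},\kappa_{\nu_\gamma}')^{\mathsf T}$, evaluated at $t_\gamma$. For any $\mathbb C$-linear derivation $D$ of $\mathbb F$, put

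$$
\Theta_\gamma(D)=W_\gamma^{-1}\big(DW_\gamma-W_\gamma'\,Dt_\gamma\big),\qquad \Theta=(\Theta_1,\dots,\Theta_T).
$$

The map $\Theta$ is $\mathbb F$-linear and vanishes on the partial derivatives $\partial_i=\partial/\partial\xi_i$. Because the system has rational coefficients, expanding $[D,D']W_\gamma$ gives

$$
\Theta([D,D'])=D\Theta(D')-D'\Theta(D)+[\Theta(D),\Theta(D')]. \tag{8}
$$

Taking $D=\partial_i$ shows that the image of $\Theta$ is stable under every $\partial_i$. Its reduced echelon basis is therefore constant. So the image equals $\mathfrak h\otimes\mathbb F$ for a complex subspace $\mathfrak h\subset\mathfrak{gl}_2^T$. It is then stable under all derivations, and (8) shows that $\mathfrak h$ is a Lie algebra.

The Bessel recurrences give

$$
W_\gamma=t_\gamma^{\nu_\gamma-1/2}\,B_\gamma(t_\gamma)\,Y_\gamma ,
$$

where $B_\gamma$ is an invertible rational matrix and $Y_\gamma$ solves (5). The trace-free part of $\Theta_\gamma(D)$ is thus

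$$
\bar\Theta_\gamma(D)=Y_\gamma^{-1}(DY_\gamma-Y_\gamma'\,Dt_\gamma).
$$

Let $\bar{\mathfrak h}\subset\mathfrak{sl}_2^T$ be the corresponding projection of $\mathfrak h$. A derivation can be prescribed freely on algebraically independent elements. By (B3), $\bar{\mathfrak h}$ therefore projects onto each factor.

Suppose that $\bar{\mathfrak h}$ does not project onto some pair of factors, say the first two. Since $\mathfrak{sl}_2$ is simple, the projection is the graph of an automorphism, which is a conjugation. After multiplying $Y_2$ on the right by a constant matrix of determinant $1$, we have $\bar\Theta_1=\bar\Theta_2$. Then $Z=Y_2Y_1^{-1}$ satisfies

$$
DZ=A_{\theta_2}(t_2)Z\,Dt_2-ZA_{\theta_1}(t_1)\,Dt_1\qquad\text{for every }D.
$$

Every derivation that kills $t_1$ and $t_2$ kills $Z$, so $Z$ is algebraic over $\mathbb C(t_1,t_2)$.

If $t_1$ and $t_2$ were algebraically independent, we would have $\partial Z/\partial t_2=A_{\theta_2}(t_2)Z$. The leading coefficient of the Puiseux expansion of $Z$ at $t_2=\infty$ would then be annihilated by the invertible matrix $A_{\theta_2}(\infty)$, which is impossible.

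Hence $\mathbb C(t_1,t_2,Z)$ is the function field of a compact Riemann surface on which (6) holds. Lemma 9 and positivity give $t_1=t_2$ and $\theta_1=\theta_2$, contrary to the hypothesis.

So $\bar{\mathfrak h}$ projects onto every pair of factors. For $\gamma'\neq\gamma$, its elements with zero $\gamma'$-component thus form an ideal that projects onto the factor $\gamma$. Iterated brackets of these ideals give that factor alone. Hence $\bar{\mathfrak h}=\mathfrak{sl}_2^T$ and $\mathfrak h\supset[\mathfrak h,\mathfrak h]=\mathfrak{sl}_2^T$.

It follows that the first columns of the matrices $W_\gamma\Theta_\gamma(D)$ can be prescribed freely. Adding combinations of the $\partial_i$ to $D$, we see that

$$
D\longmapsto\Big(D\xi,\ \big(D\kappa_\gamma-\kappa_\gamma'Dt_\gamma,\ D\kappa_\gamma'-\kappa_\gamma''Dt_\gamma\big)_{\gamma}\Big)\in\mathbb F^{q+2T}
$$

is onto, where $\kappa_\gamma=\kappa_{\nu_\gamma}(t_\gamma)$ and likewise for its derivatives. This map depends only on the restriction of $D$ to the field in Theorem 1. The $\mathbb F$-valued derivations of that field form a space whose dimension is its transcendence degree. The theorem follows. ∎

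## Appendix B. Proof of Proposition 5

We assume that a linear dependence persists on an open set of designs. Counting transcendence degrees then shows that the number of atoms involved equals the number of sites or exceeds it by one. In both cases, we classify the coincidences among the distances and reach a contradiction.

### B.1 Reduction to an Analytic Family

Call a design *bad* if two sites coincide or some feasible $p$ has linearly dependent active sample vectors. Dependence is witnessed by at most $M+1$ atoms, so the bad set is definable. It suffices to show that it is null, since we can then take $\mathcal N$ to be its closure.

Suppose first that $p$ has only one nonzero entry $p_m$. The active atoms then sit at $x_m$ and belong to the $N_0$ kernels with the largest peak. By (A2), the radial profiles of these kernels have distinct asymptotics, so they are linearly independent.

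Their vector of values at radius $0$ can thus be completed to a basis of $\mathbb R^{N_0}$ by their vectors of values at $N_0-1$ positive radii. The corresponding determinant is a nonzero analytic function of these radii. Since $M\ge N_0$, the sample vectors are independent for almost every design.

Otherwise, delete the sites with $p_m=0$ and choose a minimal dependent family among the shortened sample vectors. A null set of subdesigns lifts to a null set of designs. It thus suffices to prove, for every $M\ge2$, that almost no design with distinct sites carries the following data:

- a vector $p\in\mathbb R^M$ with no zero entry;
- distinct atoms $(n_j,z_j)$, $j=1,\dots,J$, each of which sits at a site or satisfies (4);
- signs $\sigma\in\{\pm1\}^J$ and a vector $c\in\mathbb R^J$ with no zero entry and $c_1=1$, such that $G=[k_{n_j}(x_m-z_j)]_{m,j}$ satisfies

$$
\operatorname{rank}G=J-1,\qquad Gc=0,\qquad G^{\mathsf T}p=\sigma. \tag{9}
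$$

Since $G$ has positive entries, $2\le J\le M+1$.

There are finitely many choices of $J$, of the $n_j$ and $\sigma_j$, and of which atoms sit at which sites. For each choice, the remaining data form a real-analytic subset of an open set. Suppose that its projection to the designs is not null. By Sard's theorem, the projection is a submersion at some point of an analytic submanifold of this set.

We may therefore assume that $p$, $c$, and the $z_j$ are analytic functions of $x$ on an open ball of $\mathbb R^{Md}$. We derive a contradiction in the field $\mathbb F$ of meromorphic germs in $x$.

**Edges and classes.** Write $w_j,b_j,\nu_j$ for the parameters of $k_{n_j}$. An *edge* is a pair $(m,j)$. We put

$$
t_{mj}=b_j|x_m-z_j|,\qquad \kappa_{mj}=\kappa_{\nu_j}(t_{mj}),\qquad \psi_{mj}=\psi_{\nu_j}(t_{mj}),
$$

the last only if $t_{mj}\ne0$. The edge is *null* if $t_{mj}\equiv0$, *frozen* if $t_{mj}$ is a nonzero constant, and *live* otherwise.

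Two live edges belong to the same *class* if they have the same order and the same function $t$. Let there be $T$ classes $\gamma$, with values $\kappa_\gamma$ and $\psi_\gamma$. Define

$$
\mathbb K_0=\mathbb C\big((\kappa_\gamma)_\gamma\big),\qquad \mathbb K_1=\mathbb K_0\big((\psi_\gamma)_\gamma\big),\qquad \mathbb K_2=\mathbb K_1(p).
$$

By (9), the entries of $c$ lie in $\mathbb K_0$, and $\operatorname{trdeg}(\mathbb K_2/\mathbb K_1)\le M-J+1$. By (A1) and (A2), Theorem 1 applies to the classes. It gives

$$
\operatorname{trdeg}\,\mathbb K_1(x,z)\ \ge\ Md+2T. \tag{10}
$$

**An equation at the sites.** Let $x_m$ be a site at which no atom sits. Differentiate $G^{\mathsf T}p=\sigma$ with respect to $x_m$. The derivatives of the centers contribute nothing: each $z_j$ is either another site or, by (4), a critical point of $\eta_{n_j}$. Pairing with $c$ removes the derivatives of $p$. Since $p_m\ne0$, we obtain

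$$
\sum_{j=1}^J q_j\psi_{mj}\,(x_m-z_j)=0,\qquad q_j:=c_jw_jb_j^2\in\mathbb K_0\setminus\{0\}. \tag{11}
$$

Call such a site *degenerate* if $\sum_jq_j\psi_{mj}=0$. Every other site, occupied or not, is an affine combination of the $z_j$ with coefficients in $\mathbb K_1$.

### B.2 Degenerate Sites

**Lemma 10** *If $J\le M$, no site is degenerate.*

**Proof** Write $\hat z=(1,z)$. Suppose that a degenerate site exists. By (11), each such site $x_m$ gives the relation

$$
\sum_jq_j\psi_{mj}\,\hat z_j=0, \tag{12}
$$

all of whose coefficients are nonzero.

*Step 1: the case $J=2$.* Here (12) gives $z_1=z_2=:z$, so the two kernels differ. Let $x_m\ne z$ be any site. By (9) and (11), a nontrivial combination of the two radial profiles has a double zero at $|x_m-z|$. The Wronskian of these profiles has isolated zeros. Hence all the distances $|x_m-z|$ are constant.

This is impossible if $z$ is a site. Otherwise, (4) gives $z=\sum_m\pi_mx_m$ with $\sum_m\pi_m=1$ and all $\pi_m\ne0$. Differentiate the constants $|z-x_m|^2$ with respect to $x_1$ and sum with the weights $\pi_m$. The result is $\pi_1(z-x_1)=0$, which is false.

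From now on, $J\ge3$.

*Step 2: a count.* Let $\mathbb K$ be $\mathbb K_1$ or $\mathbb K_2$. Let $r$ be the dimension of the $\mathbb K$-span of the $\hat z_j$ in $\mathbb F^{d+1}$. By (12), $r\le J-1$.

Choose $r$ of the $\hat z_j$ as a basis. Complete it by vectors $\hat x_m$, $m\in R$, to a basis of the $\mathbb K$-span of all the $\hat z_j$ and $\hat x_m$. The sites in $R$ are degenerate. Order $R$, and let $\tau_m$ be the transcendence degree of $x_m$ over the field generated by $\mathbb K$, the centers, and the earlier sites of $R$.

Call $m\in R$ *full* if $\tau_m=d$. The $J$ edges of a full site are live, lie in distinct classes, and share no class with an earlier site of $R$. Indeed, any violation is a nonzero polynomial equation for $x_m$ over that field. For two of its edges in one class, the equation is nonzero because distinct atoms of equal order differ in scale or center.

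Let $\varphi$ be the number of full sites. Their relations $\sum_jq_j\psi_{mj}=0$ involve disjoint sets of classes. Each eliminates one generator of $\mathbb K_1$. Therefore

$$
\operatorname{trdeg}\mathbb K_1\le2T-\varphi,\qquad
\operatorname{trdeg}\big(\mathbb K(x,z)/\mathbb K\big)\le rd+\sum_{m\in R}\tau_m\le rd+(d-1)|R|+\varphi. \tag{13}
$$

Take $\mathbb K=\mathbb K_1$. Then (10) and (13) give $Md\le(J-1)d+(d-1)|R|$. Since $J\le M$, we must have $d\ge2$, and there are at least two degenerate sites.

Now take $\mathbb K=\mathbb K_2$. By (4), every $\hat z_j$ lies in the $\mathbb K_2$-span of the $\hat x_m$, so $r+|R|\le M$. Thus

$$
Md\ \le\ (M-J+1)+rd+(d-1)|R|\ =\ (M-J+1+r)+(d-1)(r+|R|)\ \le\ Md .
$$

Equality holds throughout, including in (13). For this choice of $\mathbb K$, we obtain

$$
r=J-1,\qquad |R|=M-J+1\ge1,\qquad \tau_m\ge d-1\ \ (m\in R),\qquad \operatorname{trdeg}\mathbb K_1=2T-\varphi. \tag{14}
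$$

The last identity says that the generators left after the elimination are algebraically independent. Each $\psi_\gamma$ is then a nonzero linear form in a polynomial ring over $\mathbb K_0$. These forms are pairwise nonproportional, because the eliminated ones have $J-1\ge2$ terms each and disjoint supports.

*Step 3: the first site $x_m$ of $R$ has a live edge and a second edge outside the class of that edge.* Put $P_j(X)=b_j^2|X-z_j|^2$. If the claim fails, there are two possibilities:

- all edges of $x_m$ are frozen, and $x_m$ is a common zero of the polynomials $P_j-t_{mj}^2$;
- all edges of $x_m$ lie in one class, and $x_m$ is a common zero of the polynomials $P_j-P_1$.

Suppose that the relevant polynomials span a space of dimension at least two over $\mathbb R(z)$. Eliminating $|X|^2$ gives the equation of a real hyperplane that contains $x_m$. A second, independent polynomial does not vanish identically on this hyperplane, since $d\geq2$ and its quadratic part is zero or definite. Then $\tau_m\le d-2$, contrary to (14). So the span has dimension at most one.

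In the frozen case, the polynomials are proportional, so all centers coincide. In the other case, the $P_j$ are $J\ge3$ distinct polynomials on a line. At a fixed design, one of them is a strict convex combination of the two outermost ones. These two are nonnegative, so they vanish at its center. Again, all centers coincide.

In both cases $r=1$, contrary to $r=J-1\ge2$. This proves the claim.

*Step 4: the contradiction.* Let $(m,j)$ be the live edge and $(m,j')$ the second edge from Step 3. Let $x_{m'}$ be any other degenerate site. Since $r=J-1$, the relations (12) for $m$ and $m'$ are proportional. Hence

$$
\psi_{mj}\,\psi_{m'j'}=\psi_{mj'}\,\psi_{m'j}.
$$

The linear form $\psi_{mj}$ does not divide $\psi_{mj'}$, so it divides $\psi_{m'j}$. Thus $\psi_{m'j}=\psi_{mj}$, and the two relations are equal. Each $\psi_\nu$ is injective, so every center is equidistant from $x_m$ and $x_{m'}$.

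In particular, all degenerate sites give the same row of $G$. Since $\operatorname{rank}G\ge2$, some site $x_l$ is not degenerate. It is an affine combination of the centers, so it is also equidistant from $x_m$ and $x_{m'}$. This cannot hold on an open set of designs. ∎

### B.3 Coincidences among the Distances

Two cases remain.

- **Case I: $J=M+1$.** By (9), the entries of $p$ lie in $\mathbb K_0$. By (4), $\mathbb K_1(x,z)=\mathbb K_1(x)$. We call the sites *anchors* and the atoms *followers*, and put $\rho_i=p_i$.
- **Case II: $J\le M$.** By Lemma 10, $\mathbb K_1(x,z)=\mathbb K_1(z)$, and (10) forces $J=M$. We call the atoms *anchors* and the sites *followers*, and put $\rho_i=q_i$.

In both cases there are $M$ anchors, at positions $a_1,\dots,a_M$. The field in (10) is generated by their $Md$ coordinates and the $2T$ elements $\kappa_\gamma,\psi_\gamma$. By (10), these generators are algebraically independent.

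We now index edges by an anchor $i$ and a follower $v$. The position of $v$ is $\sum_i\pi_i(v)a_i$, with $\pi(v)\in\mathbb K_1^M$ defined as follows. If $v$ sits at the anchor $l$, we call it *pinned* and take $\pi(v)$ to be the unit vector $e_l$. Otherwise, (4) or (11) gives

$$
\pi_i(v)=\frac{\rho_i\psi_{iv}}{\sum_l\rho_l\psi_{lv}},\qquad \rho_i\in\mathbb K_0\setminus\{0\}. \tag{15}
$$

If $b$ is the scale of the edge $(i,v)$, then

$$
t_{iv}^2=b^2\Big|\sum_l\big(\pi(v)-e_i\big)_l\,a_l\Big|^2 .
$$

This is a homogeneous polynomial over $\mathbb K_1$ in the independent coordinates of the anchors. Hence no edge is frozen. Moreover, two edges $(i,v)$ and $(i',v')$ in one class, with scales $b$ and $b'$, satisfy

$$
b\,\big(\pi(v)-e_i\big)=\pm\,b'\,\big(\pi(v')-e_{i'}\big). \tag{16}
$$

**Lemma 11** *Let $(i,v)$ and $(i',v')$ be distinct edges in one class. Then $v\ne v'$ and $i\ne i'$, and one of the following holds.*

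1. *The follower $v$ is pinned at $i'$, the follower $v'$ is pinned at $i$, and the two edges belong to the same kernel.*
2. *We have $M=2$, neither follower is pinned, and $(i',v)$ and $(i,v')$ also lie in one class.*

**Proof** Suppose that $v=v'$, and let $\gamma$ be the class. By (16), $\pi(v)$ is a constant vector with support $\{i,i'\}$. So $v$ is not pinned, $M=2$, and $\pi(v)$ is proportional to $\rho$.

In Case I, $b=b'$. Then $v$ is at the midpoint of the two sites and $p_1=p_2$. For any other atom $j$, the equation $G^{\mathsf T}p=\sigma$ makes $\kappa_{1j}+\kappa_{2j}$ a constant multiple of $\kappa_\gamma$. By independence, both edges of $j$ lie in $\gamma$. This atom has the same center, order, and scale as $v$, a contradiction.

In Case II, $Gc=0$ gives $c_1w_1+c_2w_2=0$. The two values of $\kappa$ at the other site are then equal. At most one of its edges is null, so both lie in one class. By (15), the two sites coincide, a contradiction.

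Thus $v\ne v'$. It follows that the $\psi_{lv}$ of an unpinned follower are distinct independent variables. Each expression (15) is then a nonconstant reduced fraction over $\mathbb K_0$. By (16), $v$ and $v'$ are both pinned or both unpinned. If they are unpinned, comparing numerators gives

$$
\psi_{lv}=\psi_{lv'}\qquad\text{for all } l\notin\{i,i'\}. \tag{17}
$$

Suppose that $i=i'$. Then $\pi(v)=\pi(v')$, by (16) for pinned followers and by (17) for unpinned ones. In Case II, two sites coincide. In Case I, two atoms share their center, order, and scale. Both are impossible, so $i\ne i'$.

For pinned followers, (16) now says that $v$ is at $i'$, that $v'$ is at $i$, and that $b=b'$. The orders also agree, so the kernels are the same by (A2).

For unpinned followers, an index $l\notin\{i,i'\}$ would give, by (17), two edges in one class at the same anchor. We have just excluded this, so $M=2$. Then (16) makes $\pi_{i'}(v)$ a constant multiple of $\pi_i(v')$. Comparing numerators gives $\psi_{i'v}=\psi_{iv'}$. ∎

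### B.4 End of the Proof

Fix a class $\gamma$. By algebraic independence, some derivation $D$ of $\mathbb F$ has $D\kappa_\gamma=1$ and $D\kappa_{\gamma'}=0$ for all $\gamma'\neq\gamma$. Apply $D$ to $G^{\mathsf T}p=\sigma$ and pair with $c$. Since $Gc=0$, we get

$$
\sum_{(m,j)\in\gamma}p_m\,c_j\,w_j=0 .
$$

No term is zero. Every class therefore contains at least two edges, and Lemma 11 applies to every live edge.

In Case I, Lemma 11 shows that a kernel pinned at one site is pinned at every site. The number of pinned atoms is thus a multiple of $M$. Unpinned atoms exist only if $M=2$. Each of them then has a partner whose two classes are its own, interchanged. The partner is unique, because edges at a common anchor lie in distinct classes. So the number of unpinned atoms is even. In all cases $M$ divides $J=M+1$, which is impossible for $M\ge2$.

In Case II, suppose that some site is pinned. By Lemma 11, every atom then sits at a site and all atoms have the same kernel. Up to a permutation of its columns, $G$ is the Gram matrix of a strictly positive-definite kernel at distinct points, so it is invertible.

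If no site is pinned, then $M=2$ and

$$
\det G=\pm\,w_1w_2\,(\kappa_\gamma^2-\kappa_{\gamma'}^2)
$$

for two distinct classes $\gamma$ and $\gamma'$. This is nonzero. Both alternatives contradict $Gc=0$, and Proposition 5 is proved. ∎

## References

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

S. Aziznejad and M. Unser. An $L_1$ representer theorem for multiple-kernel regression. arXiv:1811.00836, 2018. Revised as *Multi-kernel regression with sparsity constraint*. Theorem numbers refer to the version with the original title.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

G. Binyamini, A. Kiro, G. Kozma, and J. Pila. Counting Bessel zeros and applications. arXiv:2610.28477, 2026.

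D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.

C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss. On representer theorems and convex regularization. *SIAM Journal on Optimization*, 29(2):1260–1281, 2019.

K. Bredies and M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calculus of Variations and Partial Differential Equations*, 59:14, 2020.

T. Debarre, Q. Denoyelle, and J. Fageot. On the uniqueness of solutions for the basis pursuit in the continuum. arXiv:2009.11855, version of 2022.

L. Del Grande, C. Brune, and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 15:1315–1355, 2015.

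E. R. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90(4):1151–1164, 1968.

A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508:189–211, 1999.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

H. Wang. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. Preprint, 2026a.

H. Wang. Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903, 2026b.
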